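# The Symmetry Infimum from Two Channels On

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network can return features that are more symmetric than its input. Lin et al. (2026) showed that the unavoidable part of this increase is a single orbit type, the symmetry infimum, and identified it when every feature type has more than $\dim G$ channels. We ask when a shortage of channels is itself a source of symmetry. We answer this for every compact Lie group $G$, every representation $V$, every input symmetry $H$ and every number $r\ge2$ of channels. (i) Two channels give the same infimum as arbitrarily many, unless the centralizer of $H$ acts on $V^H$ with a factor from an explicit list. The list consists of multiples of the defining representations of the classical groups, and seven entries built from the quaternions and octonions. One of the seven survives at three channels, and none at four. (ii) In all cases, the infimum is the pointwise stabilizer of an explicit subspace of $V^H$. (iii) For every closed subgroup of $O(d)$, Michel's criterion is therefore sufficient at multiplicity $d$. This is sharp for $O(d)$, where the previous bound was $d(d-1)/2+1$.

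## 1 Introduction

Equivariant Neural Networks (ENNs) never decrease the symmetry of an input, but they may increase it and so lose orientational information (Smidt et al., 2021; Cen et al., 2024). Lin et al. (2026) measure the unavoidable increase by the **symmetry infimum** $I_G(Y,H)$, the least symmetry of an $H$-invariant vector in the feature space $Y$.

When $Y=V^{\oplus r}$ consists of $r$ channels of type $V$, the increase has two causes. The first is the feature type: a transformation that fixes every $H$-invariant vector of $V$ is invisible at any width. The second is the width: every $r$ such vectors may have a common symmetry, although no symmetry is common to all of them. Two vectors in $\mathbb R^3$, for example, always lie in a mirror plane. Michel's criterion (Michel, 1980) detects the first cause by comparing dimensions. This paper determines when the second occurs.

Earlier work gives partial information. Ihrig and Golubitsky (1984) add a correction term to Michel's criterion, which must be evaluated against every higher orbit type. Linehan and Stedman (2001) tabulate the isotropy subgroups of single irreducible representations of $SO(3)$ and $O(3)$. By bounding the correction term, Lin et al. (2026) exclude the second cause for $r>\dim G$. For $H=\{e\}$ the infimum is the principal orbit type, whose Lie algebra is classified for simple groups and for irreducible representations (Andreev et al., 1967; Hsiang and Hsiang, 1970; Elashvili, 1972). Guralnick and Lawther (2024) determine the stabilizers of generic subspaces of irreducible modules of simple groups. The simple exceptional entries of our list already appear in these tables.

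These classifications do not determine the infimum for general $H$. The centralizer of $H$ need not be simple, its action on $V^H$ may be reducible, and the additional symmetries need not preserve $V^H$. To our knowledge, no general description was available for $r\le\dim G$. Our contributions are as follows.

- In §3, we give a formula for $I_G(V^{\oplus r},H)$ for all $r\ge2$, together with the complete list of factors through which it can depend on $r$.
- In §4, we derive sharp channel thresholds for Michel's criterion. For $SO(3)$ and $O(3)$, two channels suffice with a single exception.

Proofs are in the appendices. They use two known ideas: the generalized sections of Gorodski et al. (2004), and the comparison of trace forms of Andreev et al. (1967).

## 2 Preliminaries

**Groups and representations.** Groups are compact Lie groups, and subgroups are closed. Representations are real, finite-dimensional and orthogonal. We write $V^H$ for the fixed-point subspace of $H$, $G_S$ for the pointwise stabilizer of a set $S$, and $(H)$ for the conjugacy class of $H$.

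**Theorem 2.1** (Lin et al., 2026, §3.1, App. B.1 and C.5). *The points of $Y^H$ have a unique minimal orbit type $I_G(Y,H)$, attained on an open dense subset. If every irreducible constituent of $Y$ has multiplicity greater than $\dim G$, then $I_G(Y,H)=(G_{Y^H})$.*

**Michel's condition.** The subgroup $H$ satisfies Michel's condition in $V$ if $\dim V^{H'}<\dim V^H$ for all $H'\supsetneq H$. Equivalently, $G_{V^H}=H$. This is necessary for $H$ to be an isotropy subgroup in $V^{\oplus r}$, and it does not depend on $r$.

**Example 2.2.** Let $SO(3)$ act on traceless symmetric matrices, and let $H=C_2$. Michel's condition holds. One matrix can be diagonalized, so the infimum for one channel is $(D_2)$. Two generic $C_2$-invariant matrices share only one principal axis, so the infimum for two channels is $(C_2)$.

**The centralizer action.** Put $U=V^H$. The Lie algebra $\mathfrak g^H$ of the centralizer of $H$ preserves $U$. Let $\mathfrak w\subseteq\mathfrak{so}(U)$ be its image, which is the direct sum of its center and its simple ideals. The **support** of an ideal $\mathfrak k\subseteq\mathfrak w$ is the submodule $\mathfrak kU$, the orthogonal complement of the vectors that $\mathfrak k$ annihilates.

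**Division algebras.** We write $\mathbb H$ and $\mathbb O$ for the quaternions and octonions. The Hermitian $k\times k$ matrices over $\mathbb K$ form $\mathcal H_k(\mathbb K)$, with traceless part $\mathcal H_k(\mathbb K)_0$. The three eight-dimensional irreducible modules of $\mathfrak{spin}(8)$, in any order, are $\mathbb O,\mathbb O',\mathbb O''$.

## 3 The Infimum at Low Multiplicity

### 3.1 Blocks

Any $r$ vectors of $\mathbb R^k$ can be rotated into $\mathbb R^r$. Any two octonions lie in a quaternion subalgebra. In both cases a few channels see only part of the space. The following definition collects the situations of this kind that matter.

**Definition 3.1.** Fix $r\ge2$. A **block** is an ideal $\mathfrak k\subseteq\mathfrak w$ whose action on its whole support appears in Table 1, with $r$ in the stated range. The factor $\mathfrak{sp}(k)$ of a block of type 2 is not counted again as a block of type 1.

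**Table 1.** Blocks. In type 1, $\mathbb K$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$ respectively. The residual algebra consists of the elements of $\mathfrak k$ that annihilate the core.

| Type | $\mathfrak k$ | Support | Range | Core | Residual algebra |
|---|---|---|---|---|---|
| 1 | $\mathfrak{so}(k),\mathfrak{su}(k),\mathfrak{sp}(k)$ | $(\mathbb K^k)^{\oplus\mu}$ | $r\mu<k$ | $(\mathbb K^{r\mu})^{\oplus\mu}$ | same series, size $k-r\mu$ |
| 2 | $\mathfrak{sp}(k)\oplus\mathfrak{sp}(1)$, $k\ge2$ | $\mathbb H^k$ | $r=2$ | $\mathbb C^2$ | $\mathfrak{sp}(k-2)\oplus\mathfrak u(1)$ |
| 3 | $\mathfrak g_2$ | $\operatorname{Im}\mathbb O$ | $r=2$ | $\mathbb R^2$ | $\mathfrak{su}(2)$ |
| 4 | $\mathfrak{spin}(7)$ | $\mathbb O$ | $r=2,3$ | $\mathbb R^r$ | $\mathfrak{su}(5-r)$ |
| 5 | $\mathfrak{spin}(8)$ | $\mathbb O\oplus\mathbb O'$ | $r=2$ | $\mathbb H\oplus\mathbb H$ | $\mathfrak{su}(2)$ |
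| 6 | $\mathfrak{spin}(9)$ | $\mathbb O^2$ | $r=2$ | $\mathbb C^2$ | $\mathfrak{su}(3)$ |
| 7 | $\mathfrak{sp}(3)$ | $\mathcal H_3(\mathbb H)_0$ | $r=2$ | $\mathcal H_3(\mathbb C)_0$ | $\mathfrak u(1)$ |
| 8 | $\mathfrak f_4$ | $\mathcal H_3(\mathbb O)_0$ | $r=2$ | $\mathcal H_3(\mathbb C)_0$ | $\mathfrak{su}(3)$ |

Distinct blocks have orthogonal supports (Lemma B.6). We define $U_r\subseteq V^H$ by replacing the support of each block with its core and keeping the rest of $V^H$.

### 3.2 The Formula

**Theorem 3.2** (Symmetry infimum). *Let $V$ be a representation of a compact Lie group $G$, let $H\subseteq G$ be closed, and let $r\ge2$. Then*
$$I_G(V^{\oplus r},H)=(G_{U_r}).$$
*In particular, if there is no block, then $I_G(V^{\oplus r},H)=(G_{V^H})$.*

Thus, in the absence of blocks, any element of $G$ that fixes two generic $H$-invariant features fixes all of them, however large $V^H$ is. The theorem assumes nothing about the connectedness of $G$ or the irreducibility of $V$.

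**Corollary 3.3** (Michel's criterion). *Let $H$ satisfy Michel's condition in $V$, and let $r\ge2$. Then $H$ is an isotropy subgroup in $V^{\oplus r}$ if and only if $G_{U_r}=H$. This holds if there is no block. It fails if some block has a nonzero residual algebra.*

No row of Table 1 can be removed: take $H=\{e\}$, and let $G$ be the connected group of $\mathfrak k$ acting on the support. The residual algebra vanishes only for $\mathfrak{so}(k)$ and $\mathfrak{su}(k)$ with $k=r\mu+1$. There the answer depends on $G$, as two vectors under $SO(3)$ and under $O(3)$ show, and the formula decides it.

## 4 Channel Thresholds

### 4.1 Sharp Bounds

Let $m(G)$ be the least $r$ such that Michel's condition is sufficient in every representation whose irreducible constituents all have multiplicity at least $r$. Theorem 2.1 gives $m(G)\le\dim G+1$.

**Theorem 4.1.** *If $r\ge2$ and $\mathfrak g^H$ has no subalgebra isomorphic to $\mathfrak{so}(r+1)$, then $I_G(V^{\oplus r},H)=(G_{V^H})$ for every $V$. Moreover:*

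1. *$m(G)\le d$ for every closed $G\subseteq O(d)$, and $m(O(d))=d$.*
2. *$m(SO(d))=d-1$ for $d\ge3$.*
3. *$m(G)\le2\ell+1$ for every $G$ of rank $\ell$, with equality for $O(2\ell+1)$.*

**Proposition 4.2.** *Let $G$ be $SO(3)$ or $O(3)$. Then $I_G(V^{\oplus2},H)=(G_{V^H})$, with one exception: $G=O(3)$, $H=\{e\}$, and $V$ is one polar vector together with any number of true scalars.*

The infima for $SO(3)$ and $O(3)$ that Lin et al. (2026) study for $r>3$ are therefore unchanged for $r=2,3$, except that $C_1$ increases to $C_s$ in $V_{l=1^-}^{\oplus2}$.

**Example 4.3.** Let $O(d)$ act on symmetric matrices. For any $H$, Schur's lemma gives $V^H=\bigoplus_i\mathcal H_{n_i}(\mathbb K_i)$, and the centralizer conjugates each summand separately. The only possible supports of blocks are
$$\mathcal H_2(\mathbb C)_0\cong\mathbb R^3,\qquad \mathcal H_2(\mathbb H)_0\cong\mathbb R^5,\qquad \mathcal H_3(\mathbb H)_0 .$$
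At $r=4$ only $\mathbb R^5$ remains. Its core is spanned by four anticommuting matrices whose product spans the missing direction, so $G_{U_4}=G_{V^H}$. Hence four channels suffice in every dimension. For $d\ge8$ three do not, because $H=Sp(1)$ acting on $\mathbb H^2\subseteq\mathbb R^d$ leaves the residual algebra $\mathfrak{so}(2)$.

### 4.2 Guidelines for Choosing the Width

Feature design can be done in two steps. First choose the types $V$ so that the relevant input symmetries satisfy Michel's condition. Then choose $r\ge2$ outside the ranges of Table 1. The second step uses only the action of $\mathfrak g^H$ on $V^H$, with no enumeration of supergroups. The resulting feature space contains the input orbit types, which is the hypothesis under which Lin et al. (2026, §5.2) obtain almost isovariant encoders.

## 5 Conclusion

We determined the symmetry infimum for every number of channels greater than one. Its dependence on the width comes from the classical groups and from seven quaternionic and octonionic actions. We do not treat a single channel. Example 2.2 shows that the formula fails there, and that case includes finding the principal orbit type of an arbitrary representation.

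## A Backgrounds

We use the standard octonionic models of $G_2$, $Spin(7)$, $Spin(8)$, $Spin(9)$ and $F_4$ (Harvey, 1990), and the following results. Throughout, $\mathfrak a\subseteq\mathfrak{so}(E)$ is the Lie algebra of a compact group.

**Lemma A.1** (Bredon, 1972, Chap. IV; Abud and Sartori, 1983). *At a generic $v\in E$, the gradients of the invariant polynomials span $(\mathfrak av)^\perp$, and the stabilizer $\mathfrak a_v$ acts trivially on this space.*

Let $\mathfrak k$ be compact and simple. The **index** of a module $E$ is $\operatorname{tr}_E X^2/\operatorname{tr}(\operatorname{ad}X)^2$. We call $E$ **defining** if the image of $\mathfrak k$ is $\mathfrak{so}(k)$, $\mathfrak{su}(k)$ or $\mathfrak{sp}(k)$ acting on $\mathbb K^k$. We call it **exceptional** if it is the support in type 3, 4, 6, 7 or 8.

**Lemma A.2** (Andreev et al., 1967). *A nontrivial irreducible real module of index at most one is defining, exceptional, the spin module of $\mathfrak{spin}(11)$, or listed in Table 2.*

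This is read from their table of complex modules. The index doubles when the module is of complex or quaternionic type.

Let $\mathfrak c\in\{0,\mathfrak u(1),\mathfrak{sp}(1)\}$ be the skew part of the commutant of $\mathfrak k$. Each module in Table 2, with $\mathfrak a=\mathfrak k\oplus\mathfrak c$, is the isotropy module of a symmetric space, so $\mathfrak a\oplus E$ is a Lie algebra. The same holds for types 2 and 6.

For such a module, the normal space at a generic $v$ is a maximal abelian subspace $\mathfrak t$. We have $E=\mathfrak t\oplus\bigoplus_{\alpha>0}E_\alpha$, where the root spaces $E_\alpha$ are the other joint eigenspaces of $(\operatorname{ad}t)^2$, $t\in\mathfrak t$. They are modules of $\mathfrak m=\mathfrak a_v$. See Helgason (1978, Chap. X), and for the last four rows the triality decompositions of Barton and Sudbery (2003).

**Table 2.** On $\mathbb H_{pq}$, $p<q$, the $p$-th and $q$-th factors $\mathfrak{sp}(1)$ act from the left and the right. On $\mathbb C^2_p$, the $p$-th factor and $\mathfrak u(1)$ act as $\mathfrak u(2)$.

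| $\mathfrak k$ | $E$ | $\mathfrak m$ | Root spaces of dimension $>1$ |
|---|---|---|---|
| rank $\ge2$ | adjoint | maximal torus | root planes |
| $\mathfrak{sp}(k)$, $k\ge4$ | $\mathcal H_k(\mathbb H)_0$ | $\mathfrak{sp}(1)^k$ | each $\mathbb H_{pq}$ once |
| $\mathfrak{su}(2l)$, $l\ge3$ | $\Lambda^2\mathbb C^{2l}$ | $\mathfrak{sp}(1)^l$ | each $\mathbb H_{pq}$ twice |
| $\mathfrak{su}(2l+1)$, $l\ge2$ | $\Lambda^2\mathbb C^{2l+1}$ | $\mathfrak{sp}(1)^l\oplus\mathfrak u(1)$ | each $\mathbb H_{pq}$ twice, each $\mathbb C^2_p$ once |
| $\mathfrak{spin}(10)$ | $\mathbb C^{16}$ | $\mathfrak{su}(4)\oplus\mathfrak u(1)$ | two $\mathbb R^6$, two complex subspaces $\mathbb C^4$ |
| $\mathfrak e_6$ | $\mathbb C^{27}$ | $\mathfrak{spin}(8)$ | $\mathbb O,\mathbb O',\mathbb O''$ twice each |
| $\mathfrak{su}(6)$ | $\Lambda^3\mathbb C^6$ | $\mathfrak u(1)^2$ | three planes, four times each |
| $\mathfrak{spin}(12)$ | $\mathbb H^{16}$ | $\mathfrak{sp}(1)^3$ | each $\mathbb H_{pq}$ four times |
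| $\mathfrak e_7$ | $\mathbb H^{28}$ | $\mathfrak{spin}(8)$ | $\mathbb O,\mathbb O',\mathbb O''$ four times each |

A *Lie triple system* is a subspace of $E$ closed under $[[a,b],c]$.

**Lemma A.3.** *(a) (Wolf, 1963.) A Lie triple system in the isotropy module $\mathbb H^n$ of $\mathbb HP^n$ is an $\mathbb H$-subspace, or lies in a quaternionic line, or has all its products $a^*b$ in one commutative subfield of $\mathbb H$.*

*(b) (Montgomery–Samelson and Borel; see Besse, 1987, 7.13.) If $n\ge2$, $\mathfrak l\subseteq\mathfrak{sp}(n)$, and $\mathfrak l\oplus\mathfrak{sp}(1)$ is transitive on the unit sphere of $\mathbb H^n$, then $\mathfrak l=\mathfrak{sp}(n)$.*

## B Proofs of The Infimum at Low Multiplicity (§3)

We first show that the subspace fixed by the stabilizer of a generic feature is closed under gradients of $\mathfrak w$-invariants. We then determine what such a subspace must contain.

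### B.1 Gradient-Closed Subspaces

A subspace $F\subseteq E$ is **$r$-closed** for $\mathfrak a$ if $\nabla f(F^r)\subseteq F^r$ for every $\mathfrak a$-invariant polynomial $f$ on $E^r$. It is then also closed for smaller $r$ and for larger $\mathfrak a$.

For $v=(v_1,\dots,v_r)$, let $\langle v\rangle$ be the smallest $r$-closed subspace containing the $v_i$. It is spanned by the values at $v$ of a fixed family of polynomial maps, obtained by repeatedly forming linear combinations and substituting into gradients. A lower bound on its dimension at one point therefore holds generically. We say that **$r$ vectors generate $E$** if $\langle v\rangle=E$ for one, and hence for generic, $v$.

We use the same principle elsewhere. Apart from Theorem 2.1, "generic" means outside finitely many proper algebraic subsets, so each generic condition may be checked at one convenient point.

**Lemma B.1.** *Let $F$ be $2$-closed for $\mathfrak a$.*

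(a) *$F$ is stable under every linear map commuting with $\mathfrak a$. In particular, its projection to a submodule $E_1$ is $F_{E_1}:=F\cap E_1$.*

(b) *For an ideal $\mathfrak k$, define $\omega(a,b)\in\mathfrak k$ by $\langle\omega(a,b),X\rangle=\langle Xa,b\rangle$ for all $X\in\mathfrak k$. If $E_1\perp E_2$ are submodules, then $F_{E_1}$ is stable under $\omega(a,b)$ for all $a,b\in F_{E_2}$.*

(c) *In the isotropy module of a symmetric space, $F$ is a Lie triple system.*

(d) *If $\mathfrak a$ acts on $\mathbb K^{k\times\mu}$ by skew-Hermitian left and right multiplications, then $ab^*b$ and $aa^*b$ lie in $F$ for all $a,b\in F$.*

*Proof.* For (a), differentiate $\langle Aa,b\rangle$. For (b), differentiate $\langle\omega(a_2,b_2)a_1,b_1\rangle$ in $b_1$, where subscripts denote components. For (d), differentiate $\|ab^*\|^2$ and $\|a^*b\|^2$.

For (c), differentiating $\|[a,b]\|^2$ gives $[[a,b],b]\in F$. So $[[a,b],c]$ is alternating modulo $F$, and the Jacobi identity shows that it lies in $F$. ∎

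**Lemma B.2.** *(a) Suppose that a subspace $\mathfrak p\subseteq\mathfrak a$ satisfies $\mathfrak pF\subseteq F^\perp$, and that $\mathfrak pv=(F^\perp)^r$ for some $v\in F^r$. Then $F$ is $r$-closed.*

*(b) If $F$ is $r$-closed and $F^r$ contains a generic $v\in E^r$, then $(F^\perp)^r\subseteq\mathfrak av$.*

*Proof.* (a) The equality $\mathfrak pv'=(F^\perp)^r$ persists for $v'\in F^r$ near $v$. Gradients of invariants are orthogonal to $\mathfrak av'$, so they lie in $F^r$ at these points. Being polynomial, they do so on all of $F^r$.

(b) By Lemma A.1, $(\mathfrak av)^\perp\subseteq F^r$. Take orthogonal complements. ∎

**Lemma B.3.** *Let $v\in U^r$ have minimal orbit type. Put $L=G_v$, $F=V^L$ and $D=U\cap F^\perp$. There is a subspace $\mathfrak p\subseteq\mathfrak w$ with*
$$\mathfrak pF\subseteq D,\qquad \mathfrak pv=D^r. \tag{1}$$
*In particular, $F$ is $r$-closed for $\mathfrak w$.*

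*Proof.* Let $\nu$ be the orthogonal complement of $\mathfrak gv$ in $V^r$. Taking $H$-invariants gives the orthogonal sum $U^r=\mathfrak g^Hv\oplus\nu^H$. For small $y\in\nu^H$, the slice theorem gives $G_{v+y}\subseteq L$, and minimality forces equality. Thus $\nu^H\subseteq F^r$, and $D^r\subseteq\mathfrak g^Hv$.

Write $\mathfrak g^H=\mathfrak g^L\oplus\mathfrak p$, where $\mathfrak p$ consists of the elements with $L$-average zero. For $a\in F$, the $L$-average of $Xa$ is the $L$-average of $X$ applied to $a$. Hence $\mathfrak g^LF\subseteq F$ and $\mathfrak pF\subseteq D$. This gives (1) for the image of $\mathfrak p$ in $\mathfrak w$, and Lemma B.2(a) applies. ∎

### B.2 Generation by Few Vectors

**Lemma B.4.** *In the setting of Lemma B.1(d), let $k\ge\mu$ and $(\mathbb K,\mu)\ne(\mathbb H,1)$. If $F$ contains a generic pair $v_1,v_2$, then $F=F_0^\mu$, the space of matrices with columns in some $\mathbb K$-subspace $F_0\subseteq\mathbb K^k$.*

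*Proof.* We must show that $F$ is stable under all right multiplications. For $\mu=1$ this is trivial over $\mathbb R$, and follows from Lemma B.1(a) over $\mathbb C$.

Let $\mu\ge2$. Let $\mathcal A$ be the smallest unital real subalgebra of $\mathbb K^{\mu\times\mu}$ that contains $b^*b$ for every $b\in v_1\mathcal A+v_2\mathcal A$. By Lemma B.1(d), $F\mathcal A\subseteq F$. Since $\mathcal A$ is spanned by polynomial functions of $v$, it suffices to find one pair for which it is the full matrix algebra.

Take $v_1,v_2$ supported on the first $\mu$ rows, equal there to $\operatorname{diag}(1,\dots,\mu)$ and to a matrix $B$. Then $\mathcal A$ contains the diagonal matrix units $e_{pp}$. The choice $b=v_1e_{pp}+v_2e_{qq}$, with $p\ne q$, shows that it contains $B_{pq}e_{pq}$ and $\bar B_{pq}e_{qp}$. It also contains $(B^*B)_{12}e_{12}$.

Choose $B_{pq}=1$ for $p<q$. If $\mathbb K\ne\mathbb R$, choose $B_{21}=\mathbf i$. If $\mathbb K=\mathbb H$, choose $B_{11}$ so that $(B^*B)_{12}=\mathbf j$. The elements above then generate $\mathbb K^{\mu\times\mu}$. ∎

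**Proposition B.5.** *Let $E$ be a nontrivial irreducible module of a compact simple algebra $\mathfrak k$, and suppose that $E$ is not defining. For $\mathfrak a=\mathfrak k\oplus\mathfrak c$, it is generated by four vectors in type 4, by three vectors in types 3, 6, 7 and 8, and by two vectors otherwise.*

For adjoint modules this is a form of the two-generator theorem of Kuranishi (1951).

*Proof.* **Exceptional modules.** Let $\mathbf i,\mathbf j,\mathbf l$ be the standard generators of $\mathbb O$. In type 3, the gradient of the invariant three-form gives the cross product, so these three vectors generate. In type 4, the gradient of the Cayley four-form gives the triple cross product. This reduces to the cross product when one argument is $1$, so $1,\mathbf i,\mathbf j,\mathbf l$ generate.

In types 7 and 8, the gradient of $\operatorname{tr}a^3$ shows that $\mathbb R1\oplus\langle v\rangle$ is a Jordan subalgebra. Take $v_1$ diagonal with distinct entries. The subalgebra then contains all diagonal matrices, and splits according to the off-diagonal positions. If it has the entry $1$ in positions $12$ and $13$, it equals $\mathcal H_3(\mathbb B)$, where $\mathbb B$ is generated by all its entries. Thus two vectors can generate $\mathcal H_3(\mathbb C)_0$, and three generate $E$.

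In type 6, the root decomposition is $E=\mathbb Rv_1\oplus\operatorname{Im}\mathbb O\oplus\mathbb O$, and $\langle v\rangle$ splits along it by Lemma B.1(c). For $x\in\operatorname{Im}\mathbb O$ and $y,y'\in\mathbb O$, the triple products with $v_1$ give nonzero multiples of $xy\in\mathbb O$ and $\operatorname{Im}(y'\bar y)\in\operatorname{Im}\mathbb O$. So $v_1$ and $(0,\mathbf i,1)$ generate at least four dimensions, and adding $(0,\mathbf j,\mathbf l)$ gives $E$.

**Reduction to Table 2.** Now let $E$ be neither defining nor exceptional. Suppose that $F=\langle v_1,v_2\rangle\ne E$ for a generic pair. By Lemma B.2(b),
$$\text{for each } w\in F^\perp \text{ there is } X\in\mathfrak m=\mathfrak a_{v_1}\text{ with } Xv_2=w. \tag{2}$$
In particular $\mathfrak m\neq0$. By Lemma A.1, the $\mathfrak m$-module $E$ is the sum of $\mathfrak a/\mathfrak m$ and a trivial module. Hence
$$-\operatorname{tr}_EX^2\le-\operatorname{tr}_{\mathfrak a}(\operatorname{ad}X)^2\qquad(X\in\mathfrak m).$$
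Both forms make $\mathfrak k$ and $\mathfrak c$ orthogonal. On $\mathfrak c$ the opposite inequality holds. This is clear for $\mathfrak u(1)$, and for $\mathfrak{sp}(1)$ the ratio of the two forms is $\dim E/8\ge1$. A nonzero $X\in\mathfrak m$ has a nonzero $\mathfrak k$-component, since nonzero elements of $\mathfrak c$ are invertible. So $E$ has index at most one.

The spin module of $\mathfrak{spin}(11)$ is the restriction of $\mathbb H^{16}$ from $\mathfrak{spin}(12)$, with the same $\mathfrak c$, and generation passes to subalgebras. By Lemma A.2, it remains to treat Table 2.

**The modules of Table 2.** By Lemmas A.1 and B.1(c), $F$ contains $\mathfrak t$ and is stable under $(\operatorname{ad}t)^2$ for $t\in\mathfrak t$. So there is a nonzero $w\in F^\perp\cap E_\alpha$ for some $\alpha$. The element $X$ in (2) is nonzero and annihilates the generic components of $v_2$ in all the other root spaces. We show that this is impossible.

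- If $\mathfrak m$ is abelian, the weights of the other root spaces span $\mathfrak m^*$, so $X=0$.
- If $\mathfrak m=\mathfrak{spin}(8)$, at least five octonion spaces remain. Two inequivalent ones reduce the stabilizer to $\mathfrak g_2$, and three further generic octonions reduce it to zero.
- For products of $\mathfrak{sp}(1)$, regard the remaining $\mathbb H_{pq}$ as the edges of a connected multigraph. A spanning tree leaves one $\mathfrak{sp}(1)$, acting on the other edges by conjugation. One more edge leaves $\mathfrak u(1)$, and two leave zero. Two more edges are available except for $\Lambda^2\mathbb C^5$, and a remaining $\mathbb C^2_p$ then removes the central $\mathfrak u(1)$ if there is one.
- For $\Lambda^2\mathbb C^5$, the same reduction leaves either $\mathfrak u(2)$ acting on two copies of $\mathbb C^2$, or its maximal torus acting on one copy. Both have zero generic stabilizer.
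- For $\mathbb C^{16}$ with $E_\alpha=\mathbb R^6$, the other $\mathbb R^6$ leaves $\mathfrak{sp}(2)\oplus\mathfrak u(1)$ acting on generic $a,b\in\mathbb H^2$. The factor $\mathfrak u(1)$ acts by right multiplications and moves $a^*b$. No nonzero element of $\mathfrak{sp}(2)$ annihilates both $a$ and $b$. So $X=0$.
- For $\mathbb C^{16}$ with $E_\alpha=\mathbb C^4$, the two copies of $\mathbb R^6$ reduce $\mathfrak{su}(4)$ to $\mathfrak{so}(4)$, and the other $\mathbb C^4$ reduces this to zero. The stabilizer in $\mathfrak m$ therefore has dimension at most one, and so does $F^\perp\cap E_\alpha$. That space is complex by Lemma B.1(a), so it is zero. ∎

### B.3 Blocks and Their Cores

From now on $r\ge2$, the tuple $v\in U^r$ is generic, and $F,D,\mathfrak p$ are as in Lemma B.3.

**Lemma B.6.** *(a) Distinct blocks have orthogonal supports.*

*(b) Every $r$-tuple in the support of a block lies in a copy of the core, that is, an image of the core under $\exp\mathfrak k$.*

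*(c) In types 2–8, a copy containing a generic tuple $u$ is contained in $\langle u\rangle$.*

*Proof.* (a) Blocks that share a simple ideal have the same support. By inspection, this occurs only in the overlap excluded in Definition 3.1. Otherwise the two blocks commute. If their supports are not orthogonal, each acts nontrivially in the skew commutant of the other. This skew commutant is zero unless the block is simple and of type 1, and then it has smaller dimension than the block. Each block would thus have smaller dimension than the other.

(b) In types 1, 3 and 4, the group is transitive on subspaces of the required dimension. In type 2, use the right factor to make $u_1^*u_2$ complex. The Gram matrix is then realized in $\mathbb C^2$, and the left factor moves the pair there.

In type 5, make both components of $u_1$ real, and use $G_2$ to move both components of $u_2$ into $\mathbb H$. In type 6, move $u_1$ into $\mathbb R(1,0)$, use its stabilizer to make the second entry of $u_2$ real, and use $G_2$ to make the first entry complex. In types 7 and 8, diagonalize $u_1$ and use its stabilizer to make two off-diagonal entries of $u_2$ real. An automorphism of the division algebra makes the third complex.

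(c) In types 3 and 4 the copy is the span of $u$. In type 2 it is spanned by $u_1,u_2,u_1u_1^*u_2,u_2u_2^*u_1$, and Lemma B.1(d) applies.

In types 5–8 the core is the fixed-point subspace of its residual algebra, so the copy contains $\langle u\rangle$. It suffices to compare dimensions. For types 6–8 this was done in Proposition B.5. In type 5, the element $\omega$ formed from either summand generates a plane rotation there, and acts as a multiple of a complex structure on the other summand. By Lemma B.1(b), both components of $\langle u\rangle$ have dimension at least four. ∎

**Lemma B.7.** *Let $E\cong\mathbb H^n$ be the support of an ideal of $\mathfrak w$ that acts as one of the two factors of $\mathfrak{sp}(n)\oplus\mathfrak{sp}(1)$. If $F_E$ is not an $\mathbb H$-subspace, then $E$ is the support of a block. This block is $\mathfrak{so}(4)$ for $n=1$, and is of type 2 for $n\ge2$.*

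*Proof.* The whole of $\mathfrak w$ acts on $E$ through $\mathfrak{sp}(n)\oplus\mathfrak{sp}(1)$. For $n=1$ we regard the given ideal as the left factor. Let $u_i$ be the $E$-component of $v_i$. If $n=1$, then $F_E\ne E$ forces $r\le3$. If $n\ge2$, Lemmas B.1(c) and A.3(a) show that all $a^*b$ with $a,b\in F_E$ commute. This forces $r=2$, since generic $u_1^*u_2$ and $u_1^*u_3$ do not commute.

The space $F_E$ is not stable under any nonzero element $\omega$ of either factor that is chosen independently of $u_1,u_2$. For $n=1$, such an $\omega$ is a multiple of a complex structure for which $u_1,u_2$ is a basis. For $n\ge2$, the nonzero imaginary quaternion $u_1^*(\omega\cdot u_1)$ does not commute with the generic quaternion $u_1^*u_2$.

A proper subalgebra of $\mathfrak{sp}(1)$ commutes with a nonzero element. By Lemma B.1(a), the image of $\mathfrak w$ therefore contains the right factor. Write this image as $\mathfrak l\oplus\mathfrak{sp}(1)$.

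Suppose that $n\ge2$ and $\mathfrak l\ne\mathfrak{sp}(n)$. By Lemmas A.3(b) and A.1, some gradient at $u_1$ is a nonzero vector $a\in F_E$ orthogonal to $u_1\mathbb H$. Then $a^*u_2$ and $u_1^*u_2$ vary independently with $u_2$, so they do not commute. This is a contradiction.

Both factors are thus ideals of $\mathfrak w$. If one of them acted nontrivially on $E^\perp$, Lemma B.1(b) would supply a forbidden $\omega$. So their support is exactly $E$. ∎

### B.4 Proof of Theorem 3.2

The main task is to show that $D$ lies in the supports of the blocks. Call a simple ideal $\mathfrak k\subseteq\mathfrak w$ **active** if $\mathfrak p$ has a nonzero projection to $\mathfrak k$.

**Step 1: Active ideals.** Fix a decomposition of $U$ into irreducible submodules. By Lemma B.1(a), $D$ splits along it. Suppose that a summand $E$ contains a nonzero $w\in D$. By (1), there is $X\in\mathfrak p$ with $Xv_1=0$ and $Xv_2=w$. On $E$ this element is neither zero nor invertible, so by Schur's lemma it does not act through the center of $\mathfrak w$. Hence $D$ lies in the sum of the supports of the active ideals.

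If a submodule $E$ lies in $F$, then $\mathfrak pE\subseteq D\cap E=0$. The kernel of the action on $E$ is an ideal, so we obtain:
$$\text{an active ideal acts trivially on every submodule contained in } F. \tag{3}$$

Fix an active ideal $\mathfrak k$. We show that its support is the support of a block.

**Step 2: An isotypic component.** Let $E=E_0^{\oplus\mu}$ be a nontrivial $\mathfrak k$-isotypic component of $U$. It is a $\mathfrak w$-submodule. Write $E_0=\mathbb K^k$, where $\mathbb K$ is the commutant, so that $E=\mathbb K^{k\times\mu}$. An element $X\in\mathfrak w$ acts by $a\mapsto X_{\mathfrak k}a+aY$, with $Y$ skew-Hermitian. We claim that
$$F_E=F_0^\mu \text{ and } X\in\mathfrak p\quad\Longrightarrow\quad Y\text{ is a central scalar.} \tag{4}$$
Indeed, let $P$ be the orthogonal projection onto $F_0$. By (1), $PX_{\mathfrak k}a+aY=0$ for all $a\in F_E$. Replacing $a$ by $aM$ shows that $Y$ commutes with every $M$.

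Suppose that $\mathbb K\ne\mathbb H$, or that $k,\mu\ge2$. If $k\le\mu$, apply Lemma B.4 and (4) to conjugate transposes. They show that $X_{\mathfrak k}$ is central, hence zero, for all $X\in\mathfrak p$. This contradicts activity. So $k>\mu$, and Lemma B.4 and (3) give
$$F_E=F_0^\mu,\qquad r\mu\le\dim_{\mathbb K}F_0<k, \tag{5}$$
because $F_0$ contains the $r\mu$ generic columns of $v$.

Next we show that *$E_0$ is defining, or $\mu=1$ and $E_0$ is exceptional.* For $\mu=1$, this follows from Proposition B.5 and (3). Let $\mu\ge2$, and suppose that $E_0$ is not defining. Then $k\ge2$, so (5) holds. By (4), $\mathfrak p$ acts on each column through $\mathfrak k\oplus\mathfrak c$. By (1) and Lemma B.2(a), applied to the tuple of columns, $F_0$ is $r\mu$-closed. It contains $r\mu\ge4$ generic vectors, so Proposition B.5 gives $F_0=E_0$. This contradicts (5).

**Step 3: Several isotypic components.** Suppose that $\mathfrak k$ has two nontrivial isotypic components $E$ and $E'$. By Step 2, they can be named so that one of the following holds:

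- $\mathfrak k=\mathfrak{sp}(3)$, $E=(\mathbb H^3)^{\oplus\mu}$ and $E'=\mathcal H_3(\mathbb H)_0$;
- $\mathfrak k=\mathfrak{so}(k)$ with $k\in\{3,5,6,7,8,9\}$, $E=(\mathbb R^k)^{\oplus\mu}$, and $E'$ is of spinor type.

Let $\omega\in\mathfrak k$ be formed from the $E'$-components of $v_1,v_2$. It preserves $F_E$ by Lemma B.1(b), and it does not depend on the $E$-components of $v$.

In the first case, (5) forces $\mu=1$. Here $\omega$ is a multiple of the commutator of two Hermitian matrices, and can be taken to be $\mathbf i\operatorname{diag}(1,2,-3)$. The powers of this matrix, applied to $(1,1,1)$ and $(\mathbf j,\mathbf j,\mathbf j)$, span $\mathbb H^3$ over $\mathbb R$. So $F_E=E$ generically, contradicting (3).

In the second case, take the $E'$-components of $v_1,v_2$ to be the real and imaginary parts of a weight vector. Then $\omega$ is proportional to the weight $(\pm\frac12,\dots,\pm\frac12)$, and hence to a complex structure on $\mathbb R^{2\lfloor k/2\rfloor}$. Generically, therefore,
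$$\dim F_0\ \ge\ 2\min(r\mu,\lfloor k/2\rfloor)+(k\bmod 2). \tag{6}$$
Lemma B.1(b) also shows that $F_{E'}$ is stable under $\mathfrak{so}(F_0)$. We go through the values of $k$.

- *$k=3,5$.* Inequality (6) contradicts (5).
- *$k=6$.* By (5), $E'=\mathbb C^4$ and $F_{E'}$ is a complex subspace. It is stable under the generator of a plane rotation determined by two columns of $v$ in $E$. This generator has two eigenspaces on $\mathbb C^4$, each of dimension two, so together with two generic vectors it generates $E'$. This contradicts (3).
- *$k=7$.* Here $\dim F_0\ge5$, and $\mathfrak{so}(5)$ is irreducible on $E'=\mathbb R^8$. This contradicts (3).
- *$k=9$.* Inequalities (5) and (6) force $\mu=1$. Write $\mathcal H_3(\mathbb O)=C\oplus E\oplus E'$, where $C$ is spanned by $1$ and $e_{11}$. The gradients of $a\mapsto\operatorname{tr}(a+c)^3$, for $c\in C$, show that $C\oplus F_E\oplus F_{E'}$ is a Jordan subalgebra. Choose $v_1$ with diagonal $(0,1,-1)$ and with entries $1,1,0$ in positions $12,13,23$. Choose $v_2$ with off-diagonal entries $\mathbf i,\mathbf j,\mathbf l$. As in Proposition B.5, their components generate everything. This contradicts (3).
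- *$k=8$.* Since $\mathfrak{so}(5)$ is irreducible on a half-spin module, (5) for $E'$ forces $\dim F_0\le4$. By (6), $r=2$ and $\mu=1$. By triality, every component has multiplicity one. A third component would give an independent element $\omega'$ preserving $F_0$. It can send the $E$-component of $v_1$ in any orthogonal direction, so generically $\dim F_0\ge5$, a contradiction. Thus $\mathfrak k$ is a block of type 5.

**Step 4: One isotypic component.** Now let $E$ be the whole support of $\mathfrak k$. If $E_0$ is exceptional, Proposition B.5 and (3) place $r$ in the range of Table 1. If $E_0$ is defining and (5) applies, then $\mathfrak k$ is a block of type 1.

In the remaining case, $E\cong\mathbb H^n$ and $\mathfrak k$ is a factor of $\mathfrak{sp}(n)\oplus\mathfrak{sp}(1)$. By Lemma B.7, we may assume that $F_E$ is an $\mathbb H$-subspace. It is proper by (3), so $r<n$. The argument for (4) shows that $\mathfrak p$ has no component in the right factor. Hence $\mathfrak k=\mathfrak{sp}(n)$, and $E$ is the support of a block of type 1 or 2.

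**Step 5: The stabilizer.** By Steps 1–4, $F$ contains the orthogonal complement of the supports of all blocks. On each support, Lemma B.6(b) gives a copy of the core containing the components of $v$.

This copy lies in $F$. For types 2–8, $\mathfrak w$ acts on the support through the block itself, and Lemma B.6(c) applies. For type 1, the copy consists of the matrices with columns in the $\mathbb K$-span of the columns of $v$. It lies in $F$ by Lemma B.4, or by Lemma B.7 when $(\mathbb K,\mu)=(\mathbb H,1)$.

Each block acts only on its own support, and these supports are orthogonal. So a single element $g$ of the centralizer of $H$ satisfies
$$\operatorname{span}(v_1,\dots,v_r)\ \subseteq\ gU_r\ \subseteq\ V^{G_v}.$$
Both outer spaces have pointwise stabilizer $G_v$. Therefore $G_v=gG_{U_r}g^{-1}$. ∎

### B.5 Proof of Corollary 3.3

The subgroup $H$ is an isotropy subgroup exactly when the infimum is $(H)$. Since $H\subseteq G_{U_r}$, this means $G_{U_r}=H$. Without blocks, $U_r=V^H$, and Michel's condition gives this equality. A nonzero element of a residual algebra annihilates $U_r$ but not $V^H$, so in that case $G_{U_r}\supsetneq H$. ∎

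## C Proofs of Channel Thresholds (§4)

### C.1 Proof of Theorem 4.1

Every block in Table 1 contains a copy of $\mathfrak{so}(r+1)$. Being semisimple, it lifts from $\mathfrak w$ to $\mathfrak g^H$. The first assertion follows from Theorem 3.2.

Suppose that all multiplicities in $Y$ are at least $r$, and let $V$ contain each constituent of $Y$ once. Then $V^{\oplus r}\subseteq Y$ and $G_{V^H}=G_{Y^H}$. So it suffices to bound $m(G)$ on representations of the form $V^{\oplus r}$. For finite groups, $m(G)=1$ by Theorem 2.1.

The algebra $\mathfrak{so}(d)$ does not contain $\mathfrak{so}(d+1)$, and an algebra of rank $\ell$ does not contain $\mathfrak{so}(2\ell+2)$. This gives the upper bounds in statements 1 and 3.

For $G=SO(d)$ and $r=d-1$, a block must be isomorphic to $\mathfrak g$, with support $\mathbb R^d$. Then $H$ is central, and $G$ acts on this support by rotations. A rotation that fixes a hyperplane pointwise is the identity, so $G_{U_r}=G_{V^H}$.

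For the lower bounds, take $V=\mathbb R^d$ and $H=\{e\}$. Any $d-1$ vectors are fixed by a reflection, and any $d-2$ vectors by a nontrivial rotation. ∎

### C.2 Proof of Proposition 4.2

A block requires $\mathfrak g^H=\mathfrak{so}(3)$, so $H\subseteq\{\pm1\}$. Then $G$ preserves $V^H$, which consists of one constituent of degree one and possibly some of degree zero.

An element that fixes $U_2$ but not $V^H$ acts as a reflection on the constituent of degree one, and trivially on the others. Such an element exists exactly when $G=O(3)$, that constituent is polar, and the others are true scalars. A polar vector in $V^H$ forces $H=\{e\}$, so $V^H=V$. ∎
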